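\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Not}{\mathit{not}\,}
\newcommand{\Dia}{\Diamond}
\newcommand{\Cn}{\mathit{Cn}_\Sigma}
\newcommand{\comp}[1]{\overline{#1}_\Sigma}
\newcommand{\Bal}{\Sigma_{\mathrm{bal}}}
\newcommand{\CD}{\Sigma_{\mathrm{cd}}}

\title{Safe Axioms for Default Negation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The static semantics of non-monotonic knowledge bases, and of super logic programs in particular, rests on a weak modal logic of default negation. In this logic every affirmative knowledge base has a consistent static completion. We ask which further axioms keep this guarantee for all finite affirmative knowledge bases, and we call such axioms \emph{safe}. An axiom is here a schema whose variables occur only under default negation.

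Our main result answers the question for the Lemmon--Scott axioms of this form: they have exactly two maximal safe subsets. One is equivalent to the distributive axiom for conjunction. The other consists of confluence and density axioms. Its safety follows from a small model theorem, proved with Brouwer's fixed point theorem: a finite affirmative knowledge base with $d$ default atoms has a Kripke structure of at most $d+1$ minimal models whose successor sets form a chain. The bound is exact.

We also show that an arbitrary set of axioms that includes a bound on branching is safe if and only if it is valid in an acyclic serial frame. Safe axioms do not change the well-founded conclusions of finite normal programs, but the two maximal sets strengthen the semantics of disjunctive programs in incomparable ways.
\end{abstract}

\section{Introduction}

A semantics for default negation has to balance two demands. It should draw many conclusions, and it should not collapse when a knowledge base refers to its own assumptions. The stable semantics favors the first demand and has no model for the rule $p\gets\Not p$. The static semantics \cite{P95,P97} favors the second. It is consistent for every \emph{affirmative} knowledge base, that is, whenever each clause has an objective atom in its head.

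The logic of default negation behind the static semantics has only two axioms and one inference rule. Brass, Dix and Przymusinski \cite{BDP}, who build their super logic programs on it, regard it as a core that applications may extend. Their main example is the \emph{distributive axiom for conjunction}
\[
\Not(F\land G)\;\leftrightarrow\;\Not F\lor\Not G .
\]
Since default negation can be nested, there are many other candidates, for instance:
\begin{enumerate}
\item[(a)] $\Not F\to\Not\lnot\Not F$: whatever is assumed false is assumed to be assumed false;
\item[(b)] $\Not\lnot\Not F\to\Not F$, the converse of (a);
\item[(c)] $\Not F\to\Not\Not\lnot F$: whatever is assumed false is assumed not to be assumed true.
\end{enumerate}
Which axioms can be added without losing the guarantee of consistency? We call a set of axioms \emph{safe} if every finite affirmative knowledge base stays consistent under it. It will turn out that (a) is unsafe, that (b) and (c) are safe even together, and that the distributive axiom is safe but cannot be combined with either of them.

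We prove the following results. Throughout, the variables of an axiom occur only under $\Not$.
\begin{enumerate}
\item \emph{Small models.} Every finite affirmative knowledge base with $d$ default atoms has a Kripke structure of at most $d+1$ minimal models. The structure has a special shape, which we call a staircase (Theorem~\ref{th:staircase}).
\item \emph{Classification.} The Lemmon--Scott axioms form an infinite family which contains, up to equivalence, all the axioms above. This family has exactly two maximal safe subsets. Each of its unsafe subsets already fails on a knowledge base with one rule and one objective atom (Theorem~\ref{th:class}).
\item \emph{Bounded branching.} An arbitrary set of axioms that contains a weak form of the distributive axiom is safe if and only if it is valid in an acyclic serial frame (Theorem~\ref{th:acyclic}). The distributive axiom itself cannot be strengthened at all, even if only disjunctive programs have to stay consistent (Corollary~\ref{cor:max}).
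\end{enumerate}
The classification is also a result on self-reference. It determines which sets of these Lemmon--Scott axioms, together with the basic logic, can hold for a predicate of sentences over arithmetic (Corollary~\ref{cor:arith}).

Section~\ref{sec:axioms} introduces safe axioms and reduces safety to a labelling problem on graphs. Sections~\ref{sec:stair}, \ref{sec:class} and~\ref{sec:weak} present the three results. Section~\ref{sec:lp} describes the effect of safe axioms on logic programs, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl} concludes. The longer proofs are deferred to the appendices.

\section{Axioms for Default Negation}
\label{sec:axioms}

\subsection{Knowledge Bases}

We use the framework of \cite{BDP}. Formulas are built from a countably infinite set of \emph{objective atoms} by the propositional connectives and the operator $\Not$. A formula $\Not F$ is a \emph{default atom}. A formula is \emph{objective} if it does not contain $\Not$, and \emph{subjective} if it is a Boolean combination of default atoms. We write
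\[
\Box F \text{ for } \Not\lnot F, \qquad \Dia F \text{ for } \lnot\Not F .
\]

A \emph{knowledge base} is a set of formulas. It is \emph{affirmative} if it consists of clauses over objective and default atoms, each of which contains an unnegated objective atom. A \emph{super logic program} consists of clauses
\[
A_1\lor\dots\lor A_k\gets B_1\land\dots\land B_m\land\Not C_1\land\dots\land\Not C_n ,
\]
where the $A_i$ and $B_i$ are objective atoms and the $C_i$ are conjunctions of objective atoms. It is a \emph{disjunctive program} if always $k\ge1$ and the $C_i$ are atoms. It is a \emph{normal program} if moreover $k=1$.

An \emph{interpretation} assigns truth values independently to all objective and default atoms. A model of $T$ is \emph{minimal} if no model of $T$ has the same true default atoms and a strictly smaller set of true objective atoms. We write $T\models_{\min}F$ if $F$ holds in all minimal models of~$T$.

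\subsection{Static Completions with Additional Axioms}

The basic logic of default negation consists of two schemata and one rule:
\begin{description}
\item[(CA)] $\Not\mathit{false}$ and $\lnot\Not\mathit{true}$;
\item[(DA)] $\Not(F\lor G)\leftrightarrow\Not F\land\Not G$;
\item[(IR)] from $F\leftrightarrow G$ infer $\Not F\leftrightarrow\Not G$.
\end{description}
In terms of $\Box$, this is the modal logic KD. From now on, ``the distributive axiom'' always means the additional one for conjunction.

An \emph{axiom} is a subjective formula, read as a schema.\footnote{A schema with an exposed variable acts as a program rule and changes what is minimal. Under $\Box F\to F$, for example, a world that sees only itself and makes all objective atoms true is a minimal model. Then even the empty knowledge base does not yield $\Not p$.} Let $\Sigma$ be a set of axioms. We denote by $\Cn(T)$ the least set that contains $T$ and all substitution instances of (CA), (DA) and $\Sigma$, and is closed under propositional consequence and (IR).

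\begin{definition}[$\Sigma$-Completion]
Let $T^0$ consist of $T$ and all instances of $\Sigma$. Let
\[
T^{\alpha+1}=\Cn\bigl(T\cup\{\Not F: T^\alpha\models_{\min}\lnot F\}\bigr),
\]
and take unions at limit ordinals. The limit $\comp T$ of this sequence is the \emph{$\Sigma$-completion} of $T$.
\end{definition}

Thus $\comp T$ is the ordinary static completion of $T^0$. By \cite{P97,BDP}, the sequence increases, and its limit is the least solution of
\begin{equation}\label{eq:fix}
C=\Cn\bigl(T\cup\{\Not F: C\models_{\min}\lnot F\}\bigr).
\end{equation}

\begin{definition}[Safe Axioms]
A set $\Sigma$ of axioms is \emph{safe} if $\comp T$ is consistent for every finite affirmative knowledge base $T$.
\end{definition}

\subsection{Kripke Structures and Labelling Rules}

A \emph{frame} is a nonempty set $W$ of worlds with a binary relation $R$. We say that $w$ \emph{sees} the worlds in $R(w)$, and we write $R^j(w)$ for the worlds reached from $w$ in exactly $j$ steps. \emph{All frames are serial}: $R(w)$ is never empty.

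A \emph{structure} $K=(W,R,V)$ also assigns to each world a set $V(w)$ of true objective atoms. The formula $\Not F$ is true at $w$ if $F$ is false at all worlds in $R(w)$. In this way every world determines an interpretation $K(w)$. The structure \emph{satisfies} $\Sigma$ if all instances of $\Sigma$ are true at all worlds. A frame \emph{validates} $\Sigma$ if every structure on it satisfies~$\Sigma$.

\begin{definition}[Static Structure]
$K$ is a \emph{static structure} of $T$ if $K(w)$ is a minimal model of $T$ for every world $w$.
\end{definition}

\begin{proposition}[Kripke Characterization]\label{prop:kripke}
Let $T$ be a finite knowledge base and $\Sigma$ a set of axioms.
\begin{enumerate}
\item If $K$ is a static structure of $T$ that satisfies $\Sigma$, then every $K(w)$ is a model of $\comp T$.
\item If $\comp T$ is consistent, then $T$ has a static structure $K$ that satisfies $\Sigma$, whose worlds are the minimal models of $\comp T$, and in which $K(I)=I$ for every world $I$.
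\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:kripke}.
\end{proof}

In particular, subsets of safe sets are safe. The next notion removes the syntax from the problem.

\begin{definition}[Labelling Rule]
A \emph{labelling rule} consists of a finite nonempty set $A$ of labels and a map $f$ from the nonempty subsets of $A$ to $A$. A \emph{solution} of $f$ on a frame is a map $v\colon W\to A$ such that $v(w)=f(\{v(w'):w'\in R(w)\})$ for every $w$.
\end{definition}

\begin{proposition}[Reduction to Labelling Rules]\label{prop:rules}
\mbox{}
\begin{enumerate}
\item Let $T$ be a finite affirmative knowledge base with $d$ different default atoms, nested ones included. There is a labelling rule $f$ such that every frame with a solution of $f$ carries a static structure of $T$. Moreover, $f$ takes at most $d+1$ values on any chain of sets.
\item For every labelling rule $f$ there is a finite affirmative knowledge base $T_f$ such that $f$ has a solution on the frame of every static structure of $T_f$.
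\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:kripke}.
\end{proof}

\section{Staircase Models}
\label{sec:stair}

Every labelling rule has a solution on some directed cycle. To see this, take a periodic orbit of the map $a\mapsto f(\{a\})$ and let the world labelled $f(\{a\})$ see the world labelled $a$. These cycles can be long. With suitable objective formulas $G_i$, the $d$ rules $q_i\gets\Not G_i$ increment a binary counter at each step, and then a cycle needs at least $2^d$ worlds.

There is a second family of frames that serves all labelling rules, and it gives much smaller structures.

\begin{definition}[Staircase]
A \emph{staircase} is a frame with worlds $1,\dots,h$ such that
\[
R(i)=\{1,\dots,\pi(i)\}\qquad(1\le i\le h)
\]
for some permutation $\pi$ of $\{1,\dots,h\}$.
\end{definition}

The following lemma is a form of Sperner's lemma for the barycentric subdivision of a simplex. We derive it from Brouwer's theorem in the usual way.

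\begin{lemma}\label{lem:sperner}
Every labelling rule has an injective solution on some staircase.
\end{lemma}

\begin{proof}
Let $\Delta$ be the simplex of probability vectors on $A$. For nonempty $S\subseteq A$ and $x\in\Delta$ put
\[
\lambda_S(x)=|S|\cdot\max\Bigl(0,\ \min_{a\in S}x_a-\max_{a\notin S}x_a\Bigr),
\qquad
g(x)_a=\sum_{S:\,f(S)=a}\lambda_S(x),
\]
where a maximum over the empty set is $0$. The map $g$ is continuous.

Given $x$, list the labels as $a_1,\dots,a_N$ so that $x_{a_1}\ge\dots\ge x_{a_N}$. Let $S_j=\{a_1,\dots,a_j\}$. Then $\lambda_S(x)=0$ unless $S$ is one of the $S_j$, and
\[
\lambda_{S_j}(x)=j\,(x_{a_j}-x_{a_{j+1}}),
\]
with $x_{a_{N+1}}$ read as $0$. These numbers are nonnegative and add up to $\sum_a x_a=1$. So $g$ maps $\Delta$ into itself and has a fixed point $x$.

Let $h$ be the number of positive coordinates of this $x$. Then $\lambda_{S_j}(x)=0$ for $j>h$. For $i\le h$ we have $g(x)_{a_i}=x_{a_i}>0$, so $a_i=f(S_{\pi(i)})$ for some $\pi(i)\le h$. Since the $a_i$ are distinct, $\pi$ is a permutation of $\{1,\dots,h\}$. The map $v(i)=a_i$ is a solution on the corresponding staircase.
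\end{proof}

\begin{theorem}[Staircase Models]\label{th:staircase}
Let $T$ be a finite affirmative knowledge base with $d$ different default atoms, nested ones included. Then $T$ has a static structure on a staircase with at most $d+1$ worlds. For every $d$, some such $T$ has no static structure with fewer than $d+1$ worlds.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sperner} to the rule $f$ of Proposition~\ref{prop:rules}(1). The labels of the $h$ worlds are distinct values of $f$ on a chain, so $h\le d+1$.

For the lower bound, let $c$ denote the number of false atoms among $q_1,\dots,q_d$. Let $G_i$ be an objective formula which says that $(c+1)\bmod(d+1)$ is at least $i$. Take $T=\{q_i\gets\Not G_i:1\le i\le d\}$. In a static structure of $T$, the atom $q_i$ is false at $w$ exactly when $w$ sees a world that satisfies $G_i$. Hence
\[
c(w)=\max_{w'\in R(w)}\bigl((c(w')+1)\bmod(d+1)\bigr).
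\]
So every $w$ sees some $w'$ with $c(w')\equiv c(w)-1 \pmod{d+1}$, and all $d+1$ values of $c$ occur.
\end{proof}

\begin{example}\label{ex:liar}
For $r\ge1$ consider the affirmative knowledge base
\[
L_r=\{\,p\gets\Box^{r-1}\Not p\,\}.
\]
The body of the rule is a single default atom. So in a static structure of $L_r$, the equivalence $p\leftrightarrow\Box^r\lnot p$ holds at every world.

Take the staircase with $r+1$ worlds in which $\pi(i)=i+1$ for $i\le r$ and $\pi(r+1)=1$. Make $p$ true at world $r+1$ only. Every other world reaches $r+1$ in exactly $r$ steps, while $R^r(r+1)=\{1,\dots,r\}$. This is therefore a static structure of $L_r$.
\end{example}

\section{Classification of the Lemmon--Scott Axioms}
\label{sec:class}

The axioms of Lemmon and Scott \cite{LS}, also called Geach axioms, are the standard generalization of the familiar axioms on iterated modalities. We consider all those that are subjective.

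\begin{definition}[Lemmon--Scott Axioms]
For $k,l,m,n\ge0$ with $k+l\ge1$ and $m+n\ge1$, the \emph{Lemmon--Scott axiom} $(k,l,m,n)$ is
\[
\Dia^k\Box^lF\to\Box^m\Dia^nF .
\]
It is
\begin{enumerate}
\item \emph{balanced} if $k+l=m+n$;
\item a \emph{confluence axiom} if $l\ge1$ and $n\ge1$;
\item a \emph{density axiom} if it is $\Dia^kF\to\Dia^nF$ with $k\le n$, or $\Box^lF\to\Box^mF$ with $m\le l$.
\end{enumerate}
$\Bal$ is the set of all balanced axioms, and $\CD$ is the set of all confluence and density axioms.
\end{definition}

Over the basic logic, the distributive axiom is equivalent to the balanced axiom $\Dia F\to\Box F$. This axiom identifies $\Box$ with $\Dia$, so it is equivalent to the whole of $\Bal$. It does not belong to $\CD$. Conversely, $\Dia F\to\Dia\Dia F$ belongs to $\CD$ but not to $\Bal$.

\begin{theorem}[Classification]\label{th:class}
For a set $\Sigma$ of Lemmon--Scott axioms, the following are equivalent:
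\begin{enumerate}
\item $\Sigma$ is safe;
\item each knowledge base $L_r$ has a consistent $\Sigma$-completion;
\item $\Sigma\subseteq\Bal$ or $\Sigma\subseteq\CD$.
\end{enumerate}
Hence there are exactly two maximal safe sets of Lemmon--Scott axioms, $\Bal$ and $\CD$.
\end{theorem}

\begin{proof}
Clearly (1) implies (2). Appendix~\ref{app:class} shows that (2) implies (3). Here we show that (3) implies (1).

Directed cycles validate $\Bal$, and every labelling rule has a solution on one of them. So $\Bal$ is safe by Propositions~\ref{prop:rules}(1) and~\ref{prop:kripke}(1).

By Theorem~\ref{th:staircase} and Proposition~\ref{prop:kripke}(1), it remains to check that staircases validate $\CD$. In a staircase, every world sees world $1$. Let $l,n\ge1$. If $\Box^lF$ holds anywhere, then $F$ holds at $1$, and so $\Dia^nF$ holds everywhere. This gives the confluence axioms.

Next, world $i$ sees $\pi(i)$ worlds, and $\pi$ takes distinct values on them. One of them therefore has a value of at least $\pi(i)$, and it sees every world that $i$ sees. Thus $\Dia F\to\Dia\Dia F$ is valid. The density axioms follow by iteration and contraposition.
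\end{proof}

\begin{example}
In terms of $\Box$, the axioms (a), (b) and (c) of the introduction are $\Box F\to\Box\Box F$, $\Box\Box F\to\Box F$ and $\Box F\to\Box\Dia F$. The first lies in neither maximal set, and the same holds for negative introspection, $\Dia F\to\Box\Dia F$. The other two lie in $\CD$ and are unbalanced. So they are safe together, but neither is safe together with the distributive axiom.
\end{example}

The classification carries over to arithmetic. Extend the language of Peano arithmetic by a unary predicate $N$, and read $\Not\varphi$ as $N(\ulcorner\varphi\urcorner)$ for each sentence $\varphi$ of the extended language. Let $\mathrm{PA}_\Sigma$ be the least set of sentences that contains Peano arithmetic and all instances of (CA), (DA) and $\Sigma$ by sentences, and is closed under first-order consequence and (IR).

\begin{corollary}[Default Negation as a Predicate]\label{cor:arith}
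For a set $\Sigma$ of Lemmon--Scott axioms, $\mathrm{PA}_\Sigma$ is consistent if and only if $\Sigma\subseteq\Bal$ or $\Sigma\subseteq\CD$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:class}.
\end{proof}

\section{Weak Forms of the Distributive Axiom}
\label{sec:weak}

The distributive axiom says that, of two formulas which are assumed to be incompatible, one is assumed false. For $b\ge1$, a weaker axiom makes this demand only of $b+1$ formulas:
\[
(\mathrm{WD}_b)\qquad
\bigwedge_{0\le i<j\le b}\Not(F_i\land F_j)\;\to\;\bigvee_{0\le i\le b}\Not F_i .
\]
The axiom $(\mathrm{WD}_1)$ is equivalent to the distributive axiom. A frame validates $(\mathrm{WD}_b)$ exactly when every world sees at most $b$ worlds. In the presence of such a bound, we can characterize safety for axioms of any shape. A frame is \emph{acyclic} if it has no directed cycle, where loops count as cycles.

\begin{theorem}[Safety under Bounded Branching]\label{th:acyclic}
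Let $\Sigma$ be any set of axioms that contains $(\mathrm{WD}_b)$ for some $b$. Then $\Sigma$ is safe if and only if some acyclic frame validates $\Sigma$.
\end{theorem}

\begin{corollary}[Maximality of the Distributive Axiom]\label{cor:max}
Let $\Sigma$ be any set of axioms that contains the distributive axiom. If every finite disjunctive program has a consistent $\Sigma$-completion, then all members of $\Sigma$ are derivable from the distributive axiom in the basic logic.
\end{corollary}

\begin{proof}
Both statements are proved in Appendix~\ref{app:acyclic}.
\end{proof}

\begin{example}
Let each natural number $i$ see $i+1$ and $i+2$. This acyclic frame validates $(\mathrm{WD}_2)$ and $\Box F\to\Dia\Dia F$, so these two axioms form a safe set. Its union with $\Bal$ is unsafe by Theorem~\ref{th:class}. Its union with $\CD$ is unsafe by Theorem~\ref{th:acyclic}: under density, every world in the finite set $R(w)$ is seen from a world in $R(w)$, which produces a cycle. Thus, outside the Lemmon--Scott family, there are safe sets that fit neither of our two maximal sets.
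\end{example}

\section{Effect on Logic Programs}
\label{sec:lp}

On normal programs, safe axioms yield no new atoms or default negations of atoms.

\begin{proposition}[Normal Programs]\label{prop:normal}
Suppose that $\{p\gets\Not p\}$ has a consistent $\Sigma$-completion, as it does when $\Sigma$ is safe. Let $P$ be a finite normal program and $q$ an objective atom. Then $q\in\comp P$ if and only if $q$ is true in the well-founded model of $P$, and $\Not q\in\comp P$ if and only if $q$ is false in it.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:normal}.
\end{proof}

On disjunctive programs, each maximal set yields conclusions that the other misses. The structures in the next two examples also show that the ordinary static completion misses them.

\begin{example}
The following program is adapted from a discussion in \cite{BDP}:
\[
\mathit{drink}\lor\mathit{drive},\qquad
\mathit{ok}\gets\Not\mathit{drink},\qquad
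\mathit{ok}\gets\Not\mathit{drive}.
\]
No minimal model contains both $\mathit{drink}$ and $\mathit{drive}$. So $\Not(\mathit{drink}\land\mathit{drive})$ is derived, and $\Bal$ yields $\mathit{ok}$. The set $\CD$ does not. The two worlds $\{\mathit{drink}\}$ and $\{\mathit{drive}\}$, each seeing both, form a static structure that satisfies $\CD$.
\end{example}

\begin{example}
Now consider the program
\[
a\lor b,\qquad c\gets\Not a,\qquad x\lor y\gets\Not b,\qquad x\gets\Not c .
\]
Suppose that $y$ holds at a world of a static structure. By minimality, $\Not b$ is true there and $\Not c$ is false. The first fact gives $\Box a$. The second gives $\Dia c$, and hence $\Dia\Box\lnot a$. This contradicts the confluence axiom $\Box F\to\Box\Dia F$. By Proposition~\ref{prop:kripke}(2) and equation~\eqref{eq:fix}, the set $\CD$ yields $\Not y$.

The set $\Bal$ does not. The worlds $\{b,y\}$ and $\{a,c,x\}$, each seeing only the other, form a static structure that satisfies $\Bal$.
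\end{example}

\begin{remark}\label{rem:scope}
Safety refers to all finite affirmative knowledge bases, and $L_r$ is not a super logic program when $r\ge2$. If only finite affirmative super programs have to stay consistent, condition (3) of Theorem~\ref{th:class} is still sufficient. We do not claim that it is then necessary.
\end{remark}

\section{Related Work}
\label{sec:related}

\subsection{The Static Semantics}

The consistency of affirmative knowledge bases is due to Przymusinski \cite{P95,P97}. Brass, Dix and Przymusinski \cite{BDP} discuss the distributive axiom as an option and connect it with the stationary semantics. They also construct models of static completions from Kripke structures, and Proposition~\ref{prop:kripke}(1) is essentially their observation. Their standard Kripke model represents all reduced models of the completion of a super program and can be exponentially large. A staircase only witnesses consistency, but it has linearly many worlds and needs no restriction on nesting. To our knowledge, the question of which axioms preserve consistency has not been studied for this semantics.

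\subsection{Other Modal Non-monotonic Logics}

Marek, Schwarz and Truszczy\'nski \cite{MST} study how non-monotonic logics in the style of McDermott and Doyle depend on the underlying modal logic. They find wide ranges of modal logics with the same expansions. We vary the same parameter, but for expansions based on minimal models, and we ask when consistency is guaranteed.

\subsection{Modalities as Predicates}

Several cases of Corollary~\ref{cor:arith} are known. Montague \cite{Mon} showed that $\Box F\to F$ with necessitation is inconsistent for a predicate. The conflict between $\Box F\to\Box\Box F$ and (CA) is the argument of G\"odel's second incompleteness theorem. The derivations in Appendix~\ref{app:class} are variations on these two arguments.

On the positive side, the consistent truth theories of Friedman and Sheard \cite{FS} cover $\Dia F\to\Box F$ and, separately, $\Box\Box F\to\Box F$, both in a stronger quantified form. Kurahashi \cite{Kur} constructs a Rosser provability predicate that satisfies KD and $\Box F\to\Box\Dia F$. See Stern \cite{Stern} for an account of predicate approaches to modality.

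The form of our classification, a list of maximal consistent sets, follows Friedman and Sheard, who treat a finite list of principles. What we add is a classification of an infinite family, including the joint consistency of all confluence axioms with density. Unlike Kurahashi, we do not require the predicate to be a provability predicate.

\subsection{Graphs and Paradoxes}

Halbach, Leitgeb and Welch \cite{HLW} ask which individual frames support a necessity predicate. Rabern, Rabern and Macauley \cite{RRM} show that a locally finite reference graph supports a paradox exactly when it has a cycle. The ``if'' direction of Theorem~\ref{th:acyclic} is their compactness argument. In their setting, each vertex of a given graph has its own sentence. In ours, all worlds obey one knowledge base, which is chosen before the frame. For the ``only if'' direction we therefore need the digraphs of Anbalagan et al.\ \cite{AHLNVW}, which were constructed for a problem on Nash equilibria from a theorem of Haight in additive number theory.

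\section{Conclusion}
\label{sec:concl}

Within the Lemmon--Scott family, the logic of default negation can be strengthened in exactly two maximal ways while all finite affirmative knowledge bases stay consistent. Each comes from a fixed point principle. The distributive axiom is safe because every map of a finite set has a periodic point. Confluence and density are safe because every continuous map of a simplex has a fixed point, and this principle also gives static structures of optimal size.

A natural next step is to classify the axioms that compare two arbitrary strings of $\Box$ and $\Dia$. Another is to extend the results to infinite knowledge bases, where our reduction to finitely many labels no longer applies.

\appendix

\section{Proofs for Kripke Structures and Labelling Rules}
\label{app:kripke}

\begin{lemma}\label{lem:min}
Let $T$ be finite. The minimal models of $\comp T$ are the minimal models of $T$ that satisfy $\comp T$. Every model of $\comp T$ can be made minimal by shrinking its set of true objective atoms.
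\end{lemma}

\begin{proof}
All instances of axioms and all conclusions of (IR) are subjective. By~\eqref{eq:fix}, the set $\comp T$ is therefore propositionally equivalent to $T$ together with a set of subjective formulas. Changing the objective atoms of an interpretation does not affect these formulas. This proves the first claim. For the second, make the objective atoms that do not occur in $T$ false, and minimize over the finitely many others.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kripke}]
(1) Let $E$ be the set of formulas true at all worlds of $K$. Then $T^0\subseteq E$ and $\Cn(E)=E$. Suppose that $T^\alpha\subseteq E$. Each $K(w)$ is a minimal model of $T$ and satisfies $T^\alpha\supseteq T$, so it is a minimal model of $T^\alpha$. Hence, if $T^\alpha\models_{\min}\lnot F$, then $F$ is false at all worlds and $\Not F\in E$. This gives $T^{\alpha+1}\subseteq E$. By transfinite induction, $\comp T\subseteq E$.

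(2) We use the canonical model construction. Let $W$ be the set of minimal models of $\comp T$. It is nonempty by Lemma~\ref{lem:min}. Being a minimal model of the finite set $T$ is expressed by one formula over the atoms of $T$, together with $\lnot q$ for all other objective atoms $q$. By Lemma~\ref{lem:min}, $W$ is thus the set of all models of a propositional theory, and compactness applies to it.

Let $V(I)$ be the set of objective atoms true in $I$. Let $I$ see $J$ if $J\models\lnot G$ whenever $I\models\Not G$.

We claim that, if $I\not\models\Not F$, then $I$ sees some $J$ with $J\models F$. Otherwise, by compactness, there are $G_1,\dots,G_t$ with $I\models\Not G_i$ such that
\[
H=F\land\lnot G_1\land\dots\land\lnot G_t
\]
is false throughout $W$. Then $\Not H\in\comp T$ by~\eqref{eq:fix}. By (DA), $I$ satisfies $\Not(H\lor G_1\lor\dots\lor G_t)$. By (IR), it satisfies $\Not(F\lor G_1\lor\dots\lor G_t)$. By (DA) again, it satisfies $\Not F$, a contradiction.

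For $F=\mathit{true}$, the claim and (CA) show that the frame is serial. By induction on formulas, the claim also gives $K(I)=I$. So $K$ satisfies $\Sigma$, and it is a static structure of $T$ by Lemma~\ref{lem:min}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rules}]
(1) Let $\Phi$ consist of the objective atoms and the default atoms $\Not G_1,\dots,\Not G_d$ that occur anywhere in $T$. Let $A$ be the set of truth assignments to $\Phi$. Each member of $A$ gives a truth value to every $G_i$ and to every clause of $T$.

For $D\subseteq\{1,\dots,d\}$, consider the assignments that satisfy $T$ and make $\Not G_i$ true exactly for $i\in D$. There is at least one: since $T$ is affirmative, we may make all objective atoms true. Let $\mu(D)$ be one whose set of true objective atoms is minimal, and put
\[
f(S)=\mu\bigl(\{i: G_i\text{ is false in every }a\in S\}\bigr).
\]
When $S$ runs through a chain, so does the argument of $\mu$. Hence $f$ takes at most $d+1$ values on the chain.

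Given a solution $v$, let $V(w)$ be the set of objective atoms true in $v(w)$. By induction on the nesting of $\Not$, the interpretation $K(w)$ agrees with $v(w)$ on $\Phi$. Indeed, both make $\Not G_i$ true exactly when $G_i$ is false at all worlds in $R(w)$. So $K(w)$ is a minimal model of $T$.

(2) Extend $f$ to the empty set arbitrarily, and take an objective atom $q_a$ for every label $a$. For an interpretation $I$, let $S(I)=\{a: I\not\models q_a\}$. Let $H_a$ be an objective formula that is true in $I$ exactly when $f(S(I))=a$. Put
\[
T_f=\{\,q_a\gets\Not H_a: a\in A\,\}.
\]
Let $K$ be a static structure of $T_f$, and define $v(w)=f(S(K(w)))$. By minimality, $q_a$ is false at $w$ exactly when $w$ sees a world that satisfies $H_a$. So $S(K(w))=\{v(w'):w'\in R(w)\}$, and $v$ is a solution.
\end{proof}

\section{Proof of the Classification (Theorem~\ref{th:class})}
\label{app:class}

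Call a structure an \emph{$r$-liar structure} if $p\leftrightarrow\Box^r\lnot p$ holds at all its worlds. We use repeatedly that, if $F\to G$ holds at all worlds, then so does $\Box F\to\Box G$.

\begin{lemma}\label{lem:persist}
Let $s,e\ge1$ and $r=se$. No $r$-liar structure satisfies the schema $\Box^sF\to\Box^{s+e}F$.
\end{lemma}

\begin{proof}
The schema gives $\Box^tF\to\Box^{t+e}F$ for all $t\ge s$. Applying this $s$ times gives $\Box^rF\to\Box^{2r}F$.

Suppose that $p$ holds at $w$. Then $\Box^r\lnot p$ holds at $w$. So does $\Box^r\Box^r\lnot p$, which is equivalent to $\Box^rp$. This contradicts seriality. Hence $p$ is false everywhere. But then $\Box^r\lnot p$ is true everywhere, and so is $p$.
\end{proof}

\begin{lemma}\label{lem:unsafe}
Let $\Sigma$ be a set of Lemmon--Scott axioms contained in neither $\Bal$ nor $\CD$. Then there is an $r\ge1$ such that no $r$-liar structure satisfies $\Sigma$.
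\end{lemma}

\begin{proof}
Choose $\alpha\in\Sigma\setminus\Bal$ and $\beta\in\Sigma\setminus\CD$. They may coincide. By contraposition, the schemata $(k,l,m,n)$ and $(m,n,k,l)$ are equivalent, and this exchange preserves $\CD$. Since $\beta$ is not a confluence axiom, we may therefore assume that it is
\[
\Dia^kF\to\Box^m\Dia^nF,\qquad k\ge1,\quad m+n\ge1 .
\]
Since $\beta$ is not a density axiom, $k\le m+n$ implies $m\ge1$. We work in an arbitrary structure that satisfies $\Sigma$ and distinguish three cases. In each case, $r$ depends only on $\alpha$ and $\beta$.

\medskip\noindent\emph{Case 1: $k>m+n$.}
Let $s=m+n$. By seriality, $\beta$ gives $\Dia^kF\to\Dia^sF$, and hence the schema $\Box^sF\to\Box^kF$. Apply Lemma~\ref{lem:persist} with $e=k-s$.

\medskip\noindent\emph{Case 2: $k<m+n$.}
Here $m\ge1$. Let $e=m+n-k$. For every $t\ge k$, the axiom $\beta$ gives
\[
\Dia^tF\to\Box^m\Dia^{t-m+e}F .
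\]
The numbers $t_i=(k-i)m+ie$, for $0\le i\le k$, are all at least $k$, and $t_{i+1}=t_i-m+e$. Applying the implication for $t_0,\dots,t_{k-1}$ in turn, we obtain
\[
\Dia^{km}F\to\Box^{km}\Dia^{ke}F .
\]
Let $r=ke$, and suppose that the structure is an $r$-liar structure. Then $\Dia^rp$ is equivalent to $\lnot p$ at every world. So $\Dia^{km}p$ implies its own negation $\Box^{km}\lnot p$, and the latter holds everywhere. Hence $\Box^r\Box^{km}\lnot p$ holds everywhere too. This formula is $\Box^{km}\Box^r\lnot p$, which is equivalent to $\Box^{km}p$. We have a contradiction with seriality.

\medskip\noindent\emph{Case 3: $k=m+n$.}
Again $m\ge1$. Fix a formula $F$ and let $G=\Dia^nF$. For every $t\ge0$, the axiom $\beta$ gives $\Dia^m\Dia^tG\to\Box^m\Dia^tG$. By induction on $i$ we get $\Dia^{im}G\to\Box^{im}G$. So $G$ has a constant truth value on each set $R^{im}(w)$.

Let $y\in R^m(x)$ and $j\ge0$. Choose $c\in\{0,\dots,m-1\}$ such that $m$ divides $c+j$. On a path of length $m$ from $x$ to $y$ there is a world $w$ with $y\in R^c(w)$. Then $R^j(y)\subseteq R^{c+j}(w)$, so $G$ is constant on $R^j(y)$. Let $M$ be any string of $j$ operators $\Box$ and $\Dia$. By seriality, it follows that $y$ satisfies
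\[
MG\leftrightarrow\Dia^jG
\qquad\text{and}\qquad
M\lnot G\leftrightarrow\lnot\Dia^jG .
\]

Let $u\ne u'$ be the numbers of operators on the two sides of $\alpha$. The instances of $\alpha$ for $G$ and for $\lnot G$ now show that $\Dia^uG\leftrightarrow\Dia^{u'}G$ holds at $y$. This is so for every $y\in R^m(x)$. Hence
\[
\Dia^{m+u+n}F\leftrightarrow\Dia^{m+u'+n}F
\]
holds at every world $x$, for every $F$. Replacing $F$ by $\lnot F$ gives the same equivalence for $\Box$. Apply Lemma~\ref{lem:persist} with $s=m+n+\min(u,u')$ and $e=|u-u'|$.
\end{proof}

\begin{proof}[Proof that (2) implies (3) in Theorem~\ref{th:class}]
Assume (2). By Proposition~\ref{prop:kripke}(2), every $L_r$ has a static structure that satisfies $\Sigma$. As noted in Example~\ref{ex:liar}, this is an $r$-liar structure. Lemma~\ref{lem:unsafe} gives (3).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:arith}]
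Suppose first that $\Sigma$ is contained in neither set, and take $r$ from Lemma~\ref{lem:unsafe}. The theory $\Cn(\{p\leftrightarrow\Box^r\lnot p\})$ contains KD and is closed under necessitation. If it were consistent, its canonical model \cite[Section~4.2]{BRV} would be an $r$-liar structure satisfying $\Sigma$. So it is inconsistent. By the diagonal lemma, there is a sentence $\psi$ such that Peano arithmetic proves $\psi\leftrightarrow\Box^r\lnot\psi$. Substitute $\psi$ for $p$, and arbitrary sentences for the other atoms. This turns the derivation of a contradiction into a derivation in $\mathrm{PA}_\Sigma$.

Now let $\Sigma$ be contained in one of the two sets, and consider any finite derivation in $\mathrm{PA}_\Sigma$. Let $\Phi$ be the finite set of sentences to which $\Not$ is applied in forming its instances of schemata and its conclusions of (IR). Take the subsets of $\Phi$ as labels. For a nonempty set $S$ of labels, let $\mathcal M_S$ be the standard model of arithmetic in which $N$ holds exactly of the codes of the sentences in $\Phi\setminus\bigcup S$. Put
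\[
f(S)=\{\varphi\in\Phi:\mathcal M_S\models\varphi\}.
\]
This rule has a solution $v$ on a cycle or a staircase that validates $\Sigma$. Let $\mathcal M_w$ be $\mathcal M_S$ for $S=\{v(w'):w'\in R(w)\}$. Then $v(w)$ is the set of sentences of $\Phi$ true in $\mathcal M_w$. So, for $\varphi\in\Phi$,
\[
\mathcal M_w\models N(\ulcorner\varphi\urcorner)
\iff
\mathcal M_{w'}\not\models\varphi\text{ for all }w'\in R(w).
\]
Since the frame validates the schemata, their instances in the derivation are true in all $\mathcal M_w$. The same holds for the axioms of arithmetic, and each inference preserves truth in all $\mathcal M_w$. So the derivation does not end in a contradiction.
\end{proof}

\section{Proof of the Acyclicity Criterion (Theorem~\ref{th:acyclic})}
\label{app:acyclic}

We use the following result.

\begin{theorem}[{Anbalagan et al.\ \cite[Theorem~4.4]{AHLNVW}}]\label{th:digraph}
For all $g,b\ge1$ there is a finite nonempty digraph that has no directed cycle of length at most $g$ and in which, for every set $S$ of at most $b$ vertices, some vertex has an arc to every member of $S$.
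\end{theorem}

\begin{lemma}\label{lem:girth}
Let $\Sigma$ contain $(\mathrm{WD}_b)$. Suppose that for every $g\ge1$ there is a finite knowledge base $T_g$ with the following properties:
\begin{enumerate}
\item the $\Sigma$-completion of $T_g$ is consistent;
\item no static structure of $T_g$ with out-degree at most $b$ has a cycle of length at most $g$.
\end{enumerate}
Then some acyclic frame validates $\Sigma$.
\end{lemma}

\begin{proof}
Let $K$ be the structure that Proposition~\ref{prop:kripke}(2) gives for $T_g$. Distinct worlds of $K$ satisfy different formulas. So for every finite set $X$ of worlds and every $Y\subseteq X$, some formula is true on $Y$ and false on $X\setminus Y$.

Suppose that a world sees $b+1$ distinct worlds $w_0,\dots,w_b$. Choose $H_i$ true at $w_i$ and false at the other $w_j$. Then the formulas $F_i=H_i\land\bigwedge_{j\ne i}\lnot H_j$ violate $(\mathrm{WD}_b)$. Hence $K$ has out-degree at most~$b$.

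The truth value at $w$ of an axiom of nesting depth $t$ depends only on the worlds within $t$ steps of $w$. There are finitely many of them. On these worlds, any valuation of the variables of the axiom can thus be reproduced by substituting formulas. Since $K$ satisfies all instances of $\Sigma$, its frame validates $\Sigma$. By (2), this frame has no cycle of length at most $g$.

Finally, on frames of out-degree at most $b$, the validity of an axiom of depth $t$ is a first-order property. Indeed, validity at $w$ depends only on the isomorphism type of the rooted graph of worlds within $t$ steps of $w$, and this graph has bounded size. Consider the first-order theory which states seriality, the bound on the out-degree, the validity of each member of $\Sigma$, and the absence of cycles of each length. We have shown that each of its finite subsets has a model. By compactness, the whole theory has one.
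\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:acyclic}]
Let $\Sigma$ be safe. Given $g$, take the vertices of the digraph of Theorem~\ref{th:digraph} as labels. For $|S|\le b$, let $f(S)$ be a vertex with an arc to every member of $S$. Define $f$ arbitrarily on larger sets. On a frame of out-degree at most $b$, a solution of $f$ maps arcs of the frame to arcs of the digraph. So such a frame has no cycle of length at most $g$. The knowledge base $T_f$ of Proposition~\ref{prop:rules}(2) can therefore serve as $T_g$ in Lemma~\ref{lem:girth}.

Conversely, let $(W,R)$ be an acyclic frame that validates $\Sigma$. Its out-degree is at most $b$. Let $f$ be any labelling rule. The equations for the worlds of a finite set $X\subseteq W$ can be solved as follows. First label the worlds outside $X$ arbitrarily. Then treat the worlds of $X$ in an order in which each comes after its successors in $X$. Every equation involves finitely many worlds, so the compactness of $A^W$ gives a solution on the whole frame. By Propositions~\ref{prop:rules}(1) and~\ref{prop:kripke}(1), $\Sigma$ is safe.
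\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:max}]
We may add $(\mathrm{WD}_1)$ to $\Sigma$, since this does not change $\Cn$. For $g\ge1$, let $T_g$ be the disjunctive program
\[
p_0\lor\dots\lor p_g,\qquad\qquad
p_{i+1}\gets\bigwedge_{j\ne i}\Not p_j\quad(0\le i\le g),
\]
with indices modulo $g+1$. Consider a static structure of $T_g$ with out-degree $1$. Some $p_i$ is true at each world, so at most one rule body is true at each world. By minimality, exactly one $p_i$ is true at each world. A world whose successor satisfies $p_i$ then satisfies $p_{i+1}$. So the length of every cycle is a multiple of $g+1$.

By Lemma~\ref{lem:girth}, an acyclic frame validates $\Sigma$, and it has out-degree $1$. The worlds reachable from any one of its worlds form a copy of $\mathbb N$ with the successor relation. So this frame on $\mathbb N$ validates $\Sigma$ too.

Under the distributive axiom, $\Box$ provably commutes with all connectives. Every formula is therefore provably equivalent to a Boolean combination of formulas $\Box^iq$, with $q$ an objective atom. At world $0$ of $\mathbb N$, these formulas can be given arbitrary truth values. So for a member of $\Sigma$ the Boolean combination is a tautology, and the member is derivable.
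\end{proof}

\section{Proof for Normal Programs (Proposition~\ref{prop:normal})}
\label{app:normal}

For a set $Z$ of objective atoms, let $\Gamma(Z)$ be the least model of $P$ when $\Not q$ is taken to be true exactly for $q\notin Z$. The map $\Gamma$ reverses inclusion. Let $X$ be the least fixed point of $\Gamma^2$ and $Y=\Gamma(X)$. By \cite{VG}, we have $X\subseteq Y$, and the well-founded model makes exactly the atoms in $X$ true and exactly the atoms outside $Y$ false. A structure is a static structure of $P$ if and only if
\begin{equation}\label{eq:gamma}
V(w)=\Gamma\Bigl(\bigcup_{w'\in R(w)}V(w')\Bigr)\quad\text{for all }w .
\end{equation}

Let $K$ be a static structure of $\{p\gets\Not p\}$ that satisfies $\Sigma$. Define $K'$ on the same frame by $V'(w)=Y$ where $p$ holds in $K$, and $V'(w)=X$ elsewhere. Every objective atom behaves in $K'$ as one of $\mathit{true}$, $\mathit{false}$ and $p$ does in $K$. So $K'$ satisfies $\Sigma$.

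In $K$, a world with $p$ sees only worlds without $p$, and a world without $p$ sees some world with~$p$. Since $\Gamma(X)=Y$ and $\Gamma(Y)=X$, equation~\eqref{eq:gamma} holds in $K'$. Take a world at which $p$ is false in $K$. In $K'$, this world satisfies $q$ exactly for $q\in X$, and $\Not q$ exactly for $q\notin Y$. By Proposition~\ref{prop:kripke}(1) it is a model of $\comp P$. This proves that $\comp P$ is consistent, and it proves both ``only if'' statements.

For the converse, take the structure that Proposition~\ref{prop:kripke}(2) gives for $P$. By~\eqref{eq:gamma}, if all $V(w)$ contain $Z$, then all are contained in $\Gamma(Z)$, and so all contain $\Gamma^2(Z)$. Starting from $Z=\emptyset$, we find that $X\subseteq V(w)\subseteq Y$ for all $w$. Thus an atom $q\notin Y$ is false in all minimal models of $\comp P$, and $\Not q\in\comp P$ by~\eqref{eq:fix}. An atom $q\in X$ is true in all minimal models of $\comp P$. By Lemma~\ref{lem:min} it is true in all models, and so $q\in\comp P$. \qed

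\end{document}
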